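# Eigenvalue spectrum of infinite-variance paired random matrices with pseudo-inverse

Claude

*Autonomous unpublished manuscript*

## Abstract

The product $XY^\dagger$ of a matrix with a Moore–Penrose pseudo-inverse is unchanged when $X$ and $Y$ are rescaled together, so it needs no normalisation even when the entries have infinite variance. We take $N\times P$ matrices whose pairs of corresponding entries $(x,y)$ are i.i.d. and regularly varying with index $\gamma\in(0,2)$, the tail of $y$ being comparable to that of the pair. We prove that the eigenvalue distribution of $XY^\dagger$ converges in probability whenever $P/N\to\alpha\in(0,\infty)$. For $\alpha=1$ we find the limit in closed form. For $\alpha\ne1$, provided the tail law of $x/y$ has bounded support, we compute all the moments $\int z^j$ of the limit, and they are the same for every $\alpha>1$.

## 1 Introduction

We consider two random matrices of the same shape which are coupled only through entries in the same position, in the regime where those entries have no variance.

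**Definition 1 (Heavy-Tailed Paired Matrices).** Matrices $X,Y\in\mathbb C^{N\times P}$ are heavy-tailed paired matrices of index $\gamma\in(0,2)$ if the pairs $(X_{il},Y_{il})$ are independent copies of a fixed random vector $\xi=(x,y)$ with the following property. There is a random unit vector $(\hat x,\hat y)\in\mathbb C^2$, with $\mathbb P(\hat y\ne0)>0$, such that for every $s>0$

$$\frac{\mathbb P\left(|\xi|>st,\ \xi/|\xi|\in\cdot\right)}{\mathbb P(|\xi|>t)}\longrightarrow s^{-\gamma}\,\mathbb P\left((\hat x,\hat y)\in\cdot\right)\quad\text{weakly as }t\to\infty .$$

The entries may be real or discrete, they need not be centred, and $x$ may be a function of $y$.

**Definition 2 (Slope Law).** The slope law $\nu$ is the law of $\hat x/\hat y$ on $\mathbb C\cup\{\infty\}$. Reweighting it by $|\hat y|^\gamma$ gives a probability measure $\nu_y$ on $\mathbb C$, the limiting law of $x/y$ given $|y|>t$. The tail ratio is

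$$h(\lambda)=\frac{\mathbb E|\hat x-\lambda\hat y|^\gamma}{\mathbb E|\hat y|^\gamma}=\lim_{t\to\infty}\frac{\mathbb P(|x-\lambda y|>t)}{\mathbb P(|y|>t)}.$$

**Definition 3 (Isotropic Stable Paired Matrices).** This is the case of Definition 1 in which $\mathbb E\,e^{i\mathrm{Re}(sx+ty)}=\exp(-\mathbb E|s\hat x+t\hat y|^\gamma)$ for all $s,t\in\mathbb C$.

For Gaussian pairs and $P/N=\alpha\ne1$, Cohen [1] derived, conditionally on a conjecture about outliers, that the spectrum of $XY^\dagger$ is supported on a disc, together with $0$ if $\alpha<1$. The disc depends on the pairing only through its covariance, and shrinks to a point as $\alpha\to\infty$. The case $\alpha=1$ is left aside there. We ask what the spectrum retains of the pairing when there is no covariance.

For independent square matrices of equal finite variance the limit is the spherical law [2, 3], and recent work on its extreme and local statistics also assumes finite variance [4, 5]. With infinite variance, limits are known for singular values [6], and for the eigenvalues of a single i.i.d. matrix [7], an elliptic matrix [8] and a self-normalised matrix [9]. The limits in [6, 7, 8] are described through fixed-point equations or operators on an infinite tree. We know of no earlier limit theorem for $XY^\dagger$, or for $XY^{-1}$, in this regime.

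## 2 Results

Let $\mu^N$ be the empirical eigenvalue distribution of $XY^\dagger$. The potential of a measure $\mu$ is $U_\mu(\lambda)=\int\log|\lambda-z|\,d\mu(z)$.

**Theorem 1.** *For heavy-tailed paired matrices with $P/N\to\alpha\in(0,\infty)$, $\mu^N$ converges weakly in probability to a probability measure $\mu_\alpha$ which depends only on $\alpha,\gamma,\nu$. For $\alpha<1$, $\mu_\alpha=(1-\alpha)\delta_0+\alpha\mu_{1/\alpha}$.*

**Theorem 2.** *For heavy-tailed paired matrices with $\alpha=1$,*

$$U_{\mu_1}=\frac1\gamma\log h,\qquad\text{so that}\qquad \mu_1=\frac1{2\pi\gamma}\Delta\log h. \tag{1}$$

*For $\alpha>1$, $U_{\mu_\alpha}\le\frac1\gamma\log h$.*

**Corollary 1.** *If $\nu$ is not a point mass, then $\mu_1$ has support $\mathbb C$ and density*

$$\frac{\gamma}{2\pi}\,\mathrm{Var}_\lambda\left(\frac{\hat y}{\hat x-\lambda\hat y}\right), \tag{2}$$

*where $\mathrm{Var}_\lambda$ is the variance under the law reweighted by $|\hat x-\lambda\hat y|^\gamma$. For each fixed $\gamma\in(0,2)$, $\mu_1$ determines $\nu$.*

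If $x,y$ are independent and identically distributed, then $h=1+|\lambda|^\gamma$ and the density is

$$\frac{\gamma}{2\pi}\frac{|\lambda|^{\gamma-2}}{(1+|\lambda|^\gamma)^2}.$$

Formally setting $\gamma=2$ gives the spherical law. At $\gamma=2$ the function $h$ is quadratic and records only a covariance. For $\gamma<2$ the spectrum records the whole slope law.

To treat $\alpha\neq1$, put $\kappa=\gamma/2$ and $\Pi(dt)=\kappa t^{-\kappa-1}dt$ on $(0,\infty)$. Let $(t_n)$ be a Poisson process of intensity $\Pi$, let $(\theta_n)$ be an independent i.i.d. sample from $\nu_y$, and set $\Theta=\sum t_n\theta_n/\sum t_n$.

**Theorem 3.** *For heavy-tailed paired matrices with $\alpha>1$ and $\nu$ supported in a bounded subset of $\mathbb C$, all absolute moments of $\mu_\alpha$ are finite, and*

$$\int z^j\,d\mu_\alpha(z)=\mathbb E\,\Theta^j,\qquad j=1,2,\ldots \tag{3}$$

The moments for $\alpha<1$ follow from Theorem 1. The variable $\Theta$ has a generalised arcsine law [10], with

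$$\sum_{j\ge1}\frac{w^j}{j}\,\mathbb E\,\Theta^j=-\frac2\gamma\log\mathbb E(1-w\theta_1)^{\gamma/2}\qquad\text{for small }w.$$

In particular $\int(z-\mathbb E\theta_1)^2d\mu_\alpha=(1-\gamma/2)\,\mathbb E(\theta_1-\mathbb E\theta_1)^2$. For bounded, real, non-constant slopes the support therefore does not shrink to a point as $\alpha\to\infty$.

For example, let $y$ be standard Cauchy and $x=\max(y,0)$. For every $\alpha>1$ the moments (3) are $4^{-j}\binom{2j}{j}$, and for $\alpha=1$ the density is

$$\frac{1}{2\pi\,|\lambda|\,|\lambda-1|\,(|\lambda|+|\lambda-1|)^2}.$$

We do not determine the density or the support for $\alpha\ne1$; the moments (3) do not determine a planar measure.

**Theorem 4.** *For isotropic stable paired matrices with $P=N$, we have $\mathbb E\mu^N=\mu_1$ for every $N$. For smooth compactly supported $f$, $\mathrm{Var}\int f\,d\mu^N\le\|\Delta f\|_1^2/(24\gamma^2N)$.*

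The Gaussian version of this identity is recalled in [4]. Stable scaling was used for the roots of scalar random polynomials in [11].

## 3 Proofs

We take $N\le P$ unless stated otherwise. Choose $r_N=N^{1/\gamma+o(1)}$ with $N\,\mathbb P(|\xi|>r_N)\to1$, and divide $X$ and $Y$ by $r_N$. Karamata's theorem and Potter's bounds are used as in [12].

The letters $a,b$ denote fixed linear combinations of $x,y$. The same combinations of $X,Y$ are $A,B$, with rows $A_i,B_i$. Put

$$H(a)=\lim_{t\to\infty}\mathbb P(|a|>t)/\mathbb P(|\xi|>t),$$

and call $a$ *heavy* if $H(a)>0$. Then $y$ is heavy, and so is $x-\lambda y$ for all but at most one $\lambda$. Singular values $s_i$ are listed in decreasing order.

Call a sequence of random matrices $M$ *tame* if $\frac1N\sum_{i\le\delta N}\log^+s_i(M)\to0$ in probability as $N\to\infty$ and then $\delta\to0$. By Horn's inequality, products of tame matrices are tame. We also write

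$$\|M\|_0=\min_R\left(\mathrm{rank}(R)/N+\|M-R\|\right).$$

The Lévy distance between the singular value distributions of $M$ and $M'$ is at most $\|M-M'\|_0$. A tame matrix is bounded in probability after removing a part of arbitrarily small relative rank. Hence multiplication is continuous for $\|\cdot\|_0$ at tame matrices.

Theorem 1 rests on three lemmas. The first follows the local approach of [7].

**Lemma 1.** *Every $A$ is tame. The singular value distribution of $AB^*$ converges in probability to a law $\varrho_{a,b}$, determined by $\alpha,\gamma,\nu$ and the coefficients of $a,b$. For heavy $a$, $\varrho_{a,a}$ is the dilation by $H(a)^{2/\gamma}$ of a law determined by $\alpha,\gamma$.*

*Proof.* Concavity gives $\sum s_i(A)^{\kappa}\le\sum\|A_i\|^{\kappa}$. Splitting the entries at modulus $1$ and applying Karamata's theorem bounds $\mathbb E\|A_i\|^\kappa$ uniformly in $N$. So $A$ is tame.

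Keep the positions where the rescaled pair has norm in $(\varepsilon,L]$, and regard them as the edges of a bipartite graph between rows and columns. Then delete all edges at vertices of degree above $L$. Write $\tilde A,\tilde B$ for the resulting matrices.

For large $N$, the entries discarded below $\varepsilon$ have expected squared Frobenius norm at most $C\varepsilon^{2-\gamma}N$. For fixed $\varepsilon$ and large $L$, the expected number of other discarded entries is an arbitrarily small multiple of $N$. Thus $\|A-\tilde A\|_0$ and $\|AB^*-\tilde A\tilde B^*\|_0$ tend to zero in probability as $N\to\infty$, $L\to\infty$, $\varepsilon\to0$, in this order.

The truncated matrices have bounded norm. Each even moment of the singular values of $\tilde A\tilde B^*$ is an average of bounded continuous local functions on a sparse Erdős–Rényi graph, whose i.i.d. edge marks converge in law. It therefore converges in probability to an expectation on a two-type Poisson Galton–Watson tree. This proves that $\varrho_{a,b}$ exists.

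On a tree, multiplying the pair on each edge by a phase is undone by diagonal unitary matrices. So $(\hat x,\hat y)$ matters only up to a common phase, that is, through $\nu$.

For $a=b$, truncate according to $|a|$ instead. The limit then depends only on the limiting intensity of the moduli of the entries. For $H(a)^{-1/\gamma}A$ this intensity does not depend on $a$. ∎

The second lemma combines the distance method of [13] with the decoupling of [14]. A similar combination is used for elliptic matrices in [8].

**Lemma 2.** *Let $a,b$ be heavy, and suppose that either $a=b$ or the random variables $1,a,\bar b$ are linearly independent. Then $\mathbb P(s_N(AB^*)\le N^{-K})\to0$ for some $K$.*

*Proof.* Powers of $N$ are immaterial, so we undo the rescaling. Put $\mathcal L(Z,t)=\sup_z\mathbb P(|Z-z|\le t)$. We use two known results.

- If $k$ terms of a sum of independent variables satisfy $\mathcal L(\cdot,t)\le1-c$, then the sum satisfies $\mathcal L(\cdot,t)\le C/\sqrt{ck}$. This is the Kolmogorov–Rogozin inequality [15].
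- An $N\times N$ matrix with i.i.d. entries from a fixed non-constant law with a finite moment of some positive order has least singular value at least $N^{-C}$, with probability tending to one. This follows from [16, Lemma A.1].

Apply the second result to the first $N$ columns. With probability tending to one, all singular values of $A$ and $B$ lie in $[N^{-K_0},N^{K_0}]$ for some $K_0$. This settles the case $a=b$.

In the other case, compactness gives $c>0$ with

$$\mathcal L(sa+t\bar b,c)\le1-c\qquad\text{whenever }|s|^2+|t|^2=1. \tag{4}$$

The same bound holds for the difference of two independent copies.

Let $k=\lfloor N/\log^2N\rfloor$ and $K_1=3K_0+3$. Call a vector $z$ *spread* if at least $k$ of its entries have modulus at least $N^{-K_1}\|z\|$. The unit vectors which are not spread lie within $2N^{1-K_1}$ of a set of $e^{o(N)}$ unit vectors, each with at most $k$ non-zero entries.

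By (4), for a fixed $z\neq0$ each of $|A_iz|$ and $|B_iz|$ exceeds $c\|z\|/\sqrt P$ with probability at least $c$, independently over $i$. We use this in two union bounds over the sparse vectors. In the first, $z$ is the sparse vector itself. In the second, $z=A^*v$ for a sparse $v$, and we use only rows of $B$ outside the support of $v$.

We obtain an event $\mathcal E$, of probability tending to one, on which the singular value bounds hold together with the following two properties. Here $A^{(i)}$ is $A$ without row $i$.

1. For every $i$, all vectors in $\ker A^{(i)}$ and $\ker B^{(i)}$ are spread.
2. Every unit vector $v$ with $\|v^*AB^*\|\le N^{-K_0-1}$ is spread.

Let $d_i$ be the distance from row $i$ of $AB^*$ to the span of the other rows. Since $|v_i|d_i\le\|v^*AB^*\|$, property 2 and Markov's inequality give, for $K>K_0+1$,

$$\mathbb P\left(\mathcal E,\ s_N(AB^*)\le N^{-K}\right)\le\frac Nk\,\mathbb P\left(\mathcal E,\ d_1\le N^{K_1-K}\right). \tag{5}$$

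Condition on all rows except the first. Any non-zero $z\in\ker A^{(1)}$ in the range of $B^*$ gives $d_1\ge s_N(B)|A_1z|/\|z\|$. If $A^{(1)}B^{(1)*}$ is singular, take $z=B^{(1)*}w$ with $w\ne0$ in its kernel. This $z$ is spread, so $\mathbb P(|A_1z|\le cN^{-K_1}\|z\|)\le Ck^{-1/2}$.

Otherwise let $Q$ be the non-zero matrix $I-B^{(1)*}(A^{(1)}B^{(1)*})^{-1}A^{(1)}$, divided by its norm. Taking $z=QB_1^*$ gives $d_1\ge N^{-2K_0}|A_1QB_1^*|$ on $\mathcal E$.

Since $A^{(1)}Q=0$ and $QB^{(1)*}=0$, all rows and columns of $Q$ are spread. Some column has norm at least $P^{-1/2}$. Hence there is a set $J$ of $\lfloor k/2\rfloor$ indices such that each row $l\in J$ has at least $k/2$ entries outside $J$ of modulus at least $\zeta=N^{-2K_1-1}$.

Resample the coordinates of $(A_1,B_1)$ in $J$ and in $J^c$, and let $\dot a_l,\dot b_l$ be the differences between the two copies. Two applications of Cauchy–Schwarz give

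$$\mathbb P(|A_1QB_1^*|\le t)^4\le\mathbb P\Big(\Big|\sum_{l\in J}\big(\dot a_lF_l+\overline{\dot b_l}F'_l\big)\Big|\le4t\Big),$$

where $F_l=\sum_{n\notin J}Q_{ln}\overline{\dot b_n}$ and $F'_l=\sum_{n\notin J}\dot a_nQ_{nl}$.

Each $|F_l|$ exceeds $c\zeta$ except with probability $Ck^{-1/2}$. By Markov's inequality, at least half of them do, except with probability of the same order. Given the coordinates in $J^c$, (4) and the Kolmogorov–Rogozin inequality then apply to the sum over $J$. Therefore

$$\mathbb P\left(|A_1QB_1^*|\le c^2\zeta/4\right)\le Ck^{-1/8}.$$

For large $K$, the right side of (5) is $O(k^{-1/8}\log^2N)$. ∎

**Lemma 3.** *Under the assumptions of Lemma 2, $(AB^*)^{-1}$ is tame.*

*Proof.* Let $N^{4/5}\le j\le N/10$ and $\omega=j/N$. We first show that there is $K_2$ such that, for every fixed $P\times2j$ matrix $V$ with orthonormal columns,

$$\mathbb P(\|A_iV\|\le\omega^{K_2})\le e^{-c/\omega}. \tag{6}$$

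The same then holds for $B_i$.

Choose a set $S$ of $j$ rows of $V$ spanning the largest volume. The squared distances of all $P$ rows from a $(j-1)$-dimensional subspace sum to $j+1$. By maximality, each row in $S$ is at distance at least $\sqrt{j/P}$ from the span of the other rows in $S$. Projecting on the corresponding normal directions gives

$$\|A_iV\|\ge\sqrt{j/P}\,\max_{l\in S}|A_{il}-z_l|,$$

where the $z_l$ depend only on the entries of $A_i$ outside $S$.

For large $t$ we have $\mathcal L(a,t)\le1-\mathbb P(|a|>3t)$. Take $t=r_N\omega^{4/\gamma}$, which tends to infinity. Potter's bounds give $\mathbb P(|a|>3t)\ge c/(N\omega^2)$. So the maximum is at most $\omega^{4/\gamma}$ with probability at most $e^{-c/\omega}$, and (6) follows.

Next, consider the first $N-m$ rows of a matrix $M$. Suppose that all but at most $j$ of them are at distance at least $t$ from the span of the others. Keep $N-m-j$ such rows and apply the identity $\sum s_i^{-2}=\sum d_i^{-2}$ of [17]. This gives

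$$s_{N-m-2j}(M)\ge t\sqrt\omega. \tag{7}$$

Take $M=B$ and $m=2j$. Each distance is at least $\|B_iV\|$ for some $V$ determined by the other rows. By (6), (7) and Markov's inequality,

$$s_{N-4j}(B)\ge\omega^{K_2+1} \tag{8}$$

except with probability $C\omega$.

Now take $M=AB^*$ and $m=6j$. Let $E_i$ consist of the vectors $w$ with $w_i=0$ and $A_lB^*w=0$ for all $l\le N-m$, $l\ne i$. It has dimension at least $6j$, and the map $B^*|_{E_i}$ does not involve row $i$. Let $V$ consist of its $2j$ leading left singular vectors.

When (8) holds, the corresponding singular values are at least $\omega^{K_2+1}$. The distance for row $i$ is then at least $\omega^{K_2+1}\|A_iV\|$. As before, $s_{N-8j}(AB^*)\ge\omega^{2K_2+2}$ except with probability $C\omega$.

Apply this to all powers of two $j\in[N^{4/5},\delta N]$, and use Lemma 2 for the smallest $O(N^{4/5})$ singular values. With probability at least $1-C\delta-o(1)$,

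$$\frac1N\sum_{i\le\delta N}\log^+s_i\big((AB^*)^{-1}\big)\le C\delta\log(1/\delta)+o(1).\qquad∎$$

*Proof of Theorem 1 for $P\ge N$.* With probability tending to one, $Y$ has full rank. As in [1], putting $A=X-\lambda Y$ gives

$$U_{\mu^N}(\lambda)=\frac1N\log|\det AY^*|-\frac1N\log\det YY^*. \tag{9}$$

Suppose first that $x$ is not an affine function of $y$. Then $1,\ x-\lambda y,\ \bar y$ are linearly dependent for at most one $\lambda$. Indeed, two such values would put both $x$ and $y$ in the span of $1,\bar y$.

For the pairs $(a,b)$ covered by Lemma 2, both $AB^*$ and its inverse are tame. So the logarithm is uniformly integrable in probability, and Lemma 1 gives

$$\frac1N\log|\det AB^*|\to\Phi(a,b):=\int\log s\,d\varrho_{a,b}(s)\in\mathbb R .$$

Thus for almost every $\lambda$, (9) converges in probability to $U(\lambda)=\Phi(x-\lambda y,y)-\Phi(y,y)$.

The matrix $XY^*(YY^*)^{-1}$ is tame. By Weyl's inequalities, $\log^+|z|$ is uniformly integrable under $\mu^N$, in probability. Hence $U_{\mu^N}$ is bounded in probability in $L^2$ of every compact set, and converges in probability to $U$ in $L^1_{\rm loc}$ (compare [17, Lemma 3.1]).

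Taking Laplacians gives $\mu^N\to\mu_\alpha=\Delta U/2\pi$. By the same uniform integrability, $\mu_\alpha$ has mass one and its potential equals $U$ almost everywhere. By Lemma 1, it depends only on $\alpha,\gamma,\nu$.

If $x=\theta_0y+x_0$, then $XY^\dagger-\theta_0I$ has rank at most one, so the limit is $\delta_{\theta_0}$. This agrees with the limit for other pairs with $\nu=\delta_{\theta_0}$. For those, $\varrho_{x-\lambda y,y}$ is the dilation of $\varrho_{y,y}$ by $|\theta_0-\lambda|$, so $U=\log|\theta_0-\lambda|$. ∎

*Proof of Theorem 1 for $P<N$.* The spectrum of $XY^\dagger$ consists of $N-P$ zeros and the spectrum of $Y^\dagger X$. The transpose of the latter is $X^T(Y^T)^\dagger$, to which the first case applies. When $\alpha=1$, the two cases give the same limit. ∎

*Proof of Theorem 2.* If $x$ is an affine function of $y$ the claim is immediate. Otherwise put $a=x-\lambda y$. By Lemma 1,

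$$\Phi(a,a)-\Phi(y,y)=\frac2\gamma\log\frac{H(a)}{H(y)}=\frac2\gamma\log h(\lambda).$$

The Cauchy–Binet formula gives $|\det AY^*|^2\le\det AA^*\det YY^*$, with equality when $P=N$. Hence $U\le\frac1\gamma\log h$ almost everywhere for $\alpha\ge1$. By Theorem 1 we may compute $\mu_1$ with $P=N$, which gives equality for $\alpha=1$. Both $U_{\mu_\alpha}$ and $\log h$ are subharmonic, so the statements hold everywhere. ∎

*Proof of Corollary 1.* We have

$$h(\lambda)=\frac{\nu(\{\infty\})}{\mathbb E|\hat y|^\gamma}+\int|\theta-\lambda|^\gamma d\nu_y(\theta),\qquad \Delta h=\gamma^2\,|\cdot|^{\gamma-2}*\nu_y\in L^1_{\rm loc}. \tag{10}$$

If $\nu$ is not a point mass, $h$ is continuous and positive. Cauchy–Schwarz gives $|\nabla h|^2\le h\Delta h$, so $\nabla h\in L^2_{\rm loc}$. Mollifying $h$ now shows that $\Delta\log h=\Delta h/h-|\nabla h|^2/h^2$ as distributions, which yields (2). The variance is positive whenever $\lambda$ is not an atom of $\nu$, so the support is $\mathbb C$.

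Given $\gamma$, the measure $\mu_1$ determines $h=\exp(\gamma U_{\mu_1})$. The Fourier transform of $|\cdot|^{\gamma-2}$ is a non-zero multiple of $|\cdot|^{-\gamma}$. So (10) determines $\nu_y$, and then the constant term in $h$. Together these determine $\nu$. ∎

For $\alpha>1$ the determinant in (9) no longer factorises. We instead conjugate $XY^\dagger$ by a diagonal matrix and control its powers by the lifetime of a random walk. The recursion below is the monomer–dimer recursion [18]. The invariance of stable Poisson processes under random reweighting is familiar from [19].

*Proof of Theorem 3.* By Theorem 1 we may take $\mathbb P(y>t)=t^{-\gamma}$ for $t\ge1$ and $x=\theta y$, with $\theta\sim\nu_y$ independent of $y$. Rescale by $N^{1/\gamma}$ and truncate as in Lemma 1, according to the size of $y$. For $0<\eta<1$ put

$$T=XY^\dagger,\qquad G=(\tilde Y\tilde Y^*+\eta)^{-1},\qquad \tilde T=\tilde X\tilde Y^*G,\qquad D=\mathrm{diag}(G).$$

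For fixed $\varepsilon,L,\eta$, the matrix $G$ is uniformly approximable by polynomials in $\tilde Y\tilde Y^*$. Local convergence therefore gives, in probability,

$$\frac1N\mathrm{tr}\,\tilde T^j\to\mathbb E(\tilde T^j)_{oo},\qquad \frac1N\|D^{1/2}\tilde T^jD^{-1/2}\|_F^2\to\mathbb E\|D^{1/2}\tilde T^jD^{-1/2}e_o\|^2. \tag{11}$$

On the right, the operators act on the limiting tree, rooted at a row $o$.

**Step 1: a walk on the tree.** Put $(\alpha_v,\eta_v)=(\alpha,\eta)$ at rows and $(1,1)$ at columns. Before the degree cut-off, the edges from $v$ to its children $c$ carry squared $Y$-entries $t_c$, which form a Poisson process of intensity $\alpha_v\Pi$ on $(\varepsilon^2,L^2]$. They also carry independent slopes $\theta_c$. Consider

$$\mathcal H(w)=\begin{pmatrix}\eta&\tilde Y-w\tilde X\\-\tilde Y^*&1\end{pmatrix}.$$

Its Hermitian part is positive definite for small $w$. Let $m_v(w)$ be the $(v,v)$ entry of the inverse of its restriction to the subtree of $v$. Schur complements give

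$$m_v(w)^{-1}=\eta_v+\sum_c(1-w\theta_c)\,t_c\,m_c(w). \tag{12}$$

We impose the degree cut-off by setting $m_v=0$ at non-root vertices of degree above $L$. Write $m_v=m_v(0)$, and $f_v(w)=m_v(w)/m_v$ when $m_v>0$.

A walk at $v$ moves to the child $c$ with probability $p_c=m_vt_cm_c$, and stops with probability $\eta_vm_v$. Let $\ell$ be its number of steps, with $\ell=0$ if the root is cut off. Given the tree and the starting vertex $v$, let $\pi_v^d$ be the probability that $\ell\ge d$, and let $\Lambda_k(v)$ be the mean of $(1+\ell)^k$.

**Step 2: the lifetime has a geometric tail.** For $q\in\{0,\kappa\}$ put $I_q=\int s(1+s)^{-1-q}\,\Pi(ds)<\infty$. Apply the Mecke formula for Poisson processes to $\pi_v^d=\sum_cp_c\pi_c^{d-1}$. Enlarge the range of $t_c$ to $(0,\infty)$ and substitute $s=m_vt_cm_c$. This gives

$$\mathbb E[m_v^q\pi_v^d]\le\alpha_vI_q\,\mathbb E[m_v^{q+\kappa}]\,\mathbb E[m_c^\kappa\pi_c^{d-1}]. \tag{13}$$

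The cut-off does not affect the inequality, since a vertex which survives with an extra child also survives without it.

Let $m_{\rm r},m_{\rm c}$ have the laws of $m_v$ at a non-root row and column. Use (13) with $q=0$ at the root and $q=\kappa$ afterwards. With $\rho=\alpha I_\kappa^2\,\mathbb Em_{\rm r}^{2\kappa}\,\mathbb Em_{\rm c}^{2\kappa}$, we obtain

$$\mathbb E[m_{\rm c}^\kappa\pi_{\rm c}^{2d}]\le\rho^d\,\mathbb Em_{\rm c}^\kappa,\qquad \mathbb E\pi_o^{2d+1}\le\rho^d\,\alpha I_0\,\mathbb Em_{\rm r}^\kappa\,\mathbb Em_{\rm c}^\kappa. \tag{14}$$

Fix $\eta$, and let $\varepsilon\to0$ with $L\to\infty$ fast enough that the degree cut-off becomes negligible. Since $m_v\le1/\eta_v$, the laws of $m_{\rm r},m_{\rm c}$ converge along a subsequence. The limits solve (12) in distribution at $w=0$, with the full intensity $\alpha_v\Pi$. For them, the computation behind (13) with $d=1$ is an equality:

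$$\mathbb E[m_v^q(1-\eta_vm_v)]=\alpha_vI_q\,\mathbb Em_v^{q+\kappa}\,\mathbb Em_c^\kappa .$$

With $q=0$ this gives

$$1\ge1-\eta\,\mathbb Em_{\rm r}=\alpha I_0\,\mathbb Em_{\rm r}^\kappa\,\mathbb Em_{\rm c}^\kappa=\alpha(1-\mathbb Em_{\rm c}),$$

so $\mathbb Em_{\rm c}^\kappa\ge\mathbb Em_{\rm c}\ge1-1/\alpha$. With $q=\kappa$, multiplying the row and column identities gives

$$\rho\le1-\mathbb Em_{\rm c}^{1+\kappa}\le1-(1-1/\alpha)^2<1.$$

This is where $\alpha>1$ is used.

In the same limit, $D_{oo}\le1/\eta$ converges in law to $\big(\eta+(\alpha\mathbb Em_{\rm c}^\kappa)^{1/\kappa}S\big)^{-1}$, where $S=\sum t_n$ is positive stable and $\mathbb ES^{-1}<\infty$. Also, $1/D_{oo}$ is always stochastically dominated by $1+\alpha^{1/\kappa}S$.

We may therefore fix a sequence $(\varepsilon,L,\eta)\to(0,\infty,0)$ along which:

- the truncation errors of Lemma 1 and the probability of cutting off the root tend to zero;
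- $\rho$ stays away from $1$, and $\mathbb Em_{\rm c}^\kappa$ stays away from $0$;
- $\mathbb E\log^2D_{oo}$ and, by (14), each $\mathbb E\Lambda_k(o)$ stay bounded.

Constants below are uniform along this sequence.

**Step 3: the second limit in (11) is bounded.** Write $[w^k]$ for a Taylor coefficient. We claim that for $k\ge1$,

$$|[w^k]\log f_v|\le C_k\Lambda_{2k-1}(v),\qquad\text{and hence}\qquad |[w^k]f_v|\le C'_k\Lambda_{2k}(v). \tag{15}$$

By (12),

$$-\log f_v=\log\Big(1+\sum_cp_c\big((1-w\theta_c)f_c-1\big)\Big).$$

The $k$th coefficient on the right is $\sum_cp_c[w^k]\log f_c$, plus terms involving only the bounded slopes and lower coefficients. Note that $\Lambda_k\Lambda_n\le\Lambda_{k+n}$ and $\sum_cp_c\Lambda_k(c)\le\Lambda_k(v)$. By induction on $k$, the extra terms are at most $C\Lambda_{2k-2}(v)$.

Now iterate along the walk. The remainder vanishes, because for a fixed truncation the coefficients are uniformly bounded and the stopping probabilities are bounded below. The result is at most $C$ times the mean of $\sum_{n\le\ell}(1+\ell-n)^{2k-2}$, which proves (15).

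Let $(\psi,u)=\mathcal H(w)^{-1}e_o$, so that $\tilde Xu=\sum_{j\ge1}w^{j-1}\tilde T^je_o$. We have $\psi_o=m_o(w)$. Passing from a vertex to its child $c$ multiplies the solution by $\sqrt{t_c}\,m_c(w)$ if $c$ is a column, and by $-(1-w\theta_c)\sqrt{t_c}\,m_c(w)$ if $c$ is a row. Hence at a row $i$,

$$(\tilde Xu)_i=\frac{\psi_i(w)}{m_i(w)}\left(f_i\sum_cp_c\theta_cf_c-\frac{\theta_i}{1-w\theta_i}\right), \tag{16}$$

with the last term omitted at the root.

The same product formula shows that $\psi_i(0)^2/(m_om_i)$ is the probability that the walk visits $i$. Since $D_{oo}=m_o$ and $D_{ii}\le m_i$, the quantity $\frac{D_{ii}}{D_{oo}}\big(\psi_i(0)/m_i\big)^2$ is at most this probability.

Let $v_0=o,\ldots,v_n=i$ be the path to $i$. Divided by its value at $0$, the first factor in (16) is a product of at most $2n$ factors of the form $f_v$ or $1-w\theta_v$. By (15), the coefficient of $w^{j-1}$ in (16) is at most

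$$C\,|\psi_i(0)/m_i|\,(1+n)^j\max_{l\le n}\Lambda_{2j}(v_l).$$

Summing over $i$ bounds $\|D^{1/2}\tilde T^jD^{-1/2}e_o\|^2$ by $C$ times the mean, over the walk, of $(1+\ell)^{2j+1}\max_{l\le\ell}\Lambda_{4j}(v_l)$. The mean of $\sum_{l\le\ell}\Lambda_{8j}(v_l)$ is at most $\Lambda_{8j+1}(o)$. Cauchy–Schwarz then gives

$$\mathbb E\|D^{1/2}\tilde T^jD^{-1/2}e_o\|^2\le C\,\mathbb E\Lambda_{8j+1}(o)\le C_j. \tag{17}$$

**Step 4: the first limit in (11) tends to $\mathbb E\Theta^j$.** Put $\sigma_c=t_cm_c$. Unless the root is cut off, (16) gives

$$(\tilde T^j)_{oo}=[w^{j-1}]\ \frac{\sum_c\sigma_c\theta_cf_c}{\eta+\sum_c\sigma_c(1-w\theta_c)f_c}.$$

Restore the root's edges with $t_c\notin(\varepsilon^2,L^2]$, attaching independent truncated subtrees to them. The non-zero $\sigma_c$ then form a Poisson process of intensity $\alpha\,\mathbb Em_{\rm c}^\kappa\,\Pi$. It carries independent marks $\theta_c$ and $f_c$, the law of $f_c$ being reweighted by $m_c^\kappa$. By (14) and (15), every moment of each Taylor coefficient of $f_c$ is bounded under this law.

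With probability tending to one, no edge with $t_c>L^2$ is restored. The other restored edges have $\sigma_c\le\varepsilon^2$, so they contribute $O(\varepsilon^{2-\gamma})$ in mean to each coefficient of the two sums. Also $\eta\to0$. Thus $(\tilde T^j)_{oo}$ differs by $o(1)$ in probability from

$$[w^{j-1}]\ \frac{\sum_c\sigma_c\theta_cf_c}{\sum_c\sigma_c(1-w\theta_c)f_c}, \tag{18}$$

where the sums now run over the full process. Both variables are bounded in $L^2$, by (17) and Jensen's inequality respectively. Their expectations therefore differ by $o(1)$.

The expectation of (18) is a fixed polynomial in finitely many joint moments of the coefficients of $f_c$. We show that this polynomial is constant.

Replace $f_c$ by any random polynomial with $f_c(0)=1$ and bounded real coefficients. For small real $w$, the points $\sigma_cf_c(w)$ form a Poisson process with intensity proportional to $\Pi$, independent of the slopes. The ratio in (18) then has the law of $\Theta/(1-w\Theta)$, so the expectation of (18) is $\mathbb E\Theta^j$.

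The moment vectors of bounded real random vectors form a set with non-empty interior. Hence the polynomial is identically $\mathbb E\Theta^j$.

**Step 5: return to the eigenvalues.** By the proof of Theorem 1, for almost every $s\in\mathbb C$,

$$\frac1N\log|\det(I-sT^j)|\to\int\log|1-sz^j|\,d\mu_\alpha(z)$$

in probability. This determinant equals that of $M=I-sD^{1/2}T^jD^{-1/2}$. Define $\tilde M$ in the same way from $\tilde T$.

The matrices $D^{\pm1/2}$, and hence $M$, are tame uniformly along our sequence. Since $(YY^*)^{-1}$ is tame, the resolvent identity gives $\|G-(YY^*)^{-1}\|_0\to0$. Consequently $\|M-\tilde M\|_0\to0$ in probability, as $N\to\infty$ and then along the sequence.

Apply the inequality

$$\log t\le\tfrac12\left(\min(t,K)^2-1\right)+\log^+(t/K)$$

to the singular values of $M$. The average of the last term is uniformly small for large $K$. In the first term we may replace $M$ by $\tilde M$, and its average is then at most $\frac1{2N}\|\tilde M\|_F^2-\frac12$. By (11), (17) and Step 4,

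$$\int\log|1-sz^j|\,d\mu_\alpha(z)\le-\mathrm{Re}\left(s\,\mathbb E\Theta^j\right)+C_j|s|^2. \tag{19}$$

Averaging over $|s|=r$ gives $\int\log^+(r|z|^j)\,d\mu_\alpha\le C_jr^2$. Hence $\mu_\alpha(|z|>R)=O(R^{-2j})$ for every $j$, and all absolute moments are finite.

Finally, average (19) over $|s|=r$ against the weight $1+\cos(\arg s+\varphi)$. The weighted average of $\log|1-s\zeta|$ equals $-\frac r2\mathrm{Re}(\zeta e^{-i\varphi})$ when $r|\zeta|<1$, and is at least $-\frac12$ otherwise. Dividing by $r$ and letting $r\to0$ gives

$$\mathrm{Re}\left[e^{-i\varphi}\left(\int z^jd\mu_\alpha-\mathbb E\Theta^j\right)\right]\ge0 .$$

This holds for every $\varphi$, which proves (3). ∎

*Proof of Theorem 4.* We do not rescale here. By Definition 3, $X-\lambda Y$ has the law of $h(\lambda)^{1/\gamma}Y$. Given all rows but one, $\det Y$ has the law of $y\,(\sum_l|C_l|^\gamma)^{1/\gamma}$, where the $C_l$ are the cofactors of that row. Induction on $N$ and Hadamard's inequality show that $\log|\det Y|$ is square integrable. Hence

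$$\mathbb EU_{\mu^N}(\lambda)=\frac1N\mathbb E\log|\det(X-\lambda Y)|-\frac1N\mathbb E\log|\det Y|=\frac1\gamma\log h(\lambda),$$

and taking Laplacians gives $\mathbb E\mu^N=\mu_1$.

Up to scale, $|y|^2$ is the product of a positive $\kappa$-stable variable and an independent exponential variable. Their logarithms have variances $\frac{\pi^2}6(\kappa^{-2}-1)$ and $\frac{\pi^2}6$, so $\mathrm{Var}\log|y|=\pi^2/(6\gamma^2)$. The Efron–Stein inequality over the rows now gives

$$\mathrm{Var}\log|\det(X-\lambda Y)|\le \frac{N\pi^2}{6\gamma^2}.$$

Since $\int f\,d\mu^N=\frac1{2\pi N}\int\Delta f(\lambda)\log|\det(X-\lambda Y)|\,d^2\lambda$, Minkowski's inequality gives the variance bound. ∎
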